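# Sharp Rates for Recovering Low-Rank Matrices from Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately low-rank $n\times n$ matrices can be recovered from $m$ binary measurements made in $T$ rounds, when the measurement process is completely free. For matrices of effective rank $r$ and for $nr\le m\le n^2$, the optimal uniform error is $(nr/m)^{(1-3^{-T})/2}$, up to absolute constants. Thus no nonadaptive process beats the exponent $1/3$, two rounds give $4/9$, and doubly logarithmically many rounds are necessary and sufficient to reach $1/2$. For matrices of rank $r$, the optimal nonadaptive error is of order $nr/m$, with no logarithmic factor. The upper bounds use rank-one measurements and a semidefinite program whose dependence on sign flips and on prequantization error is also optimal.

*Key words and phrases:* low-rank recovery, one-bit compressive sensing, minimax error, rank-one measurements, semidefinite programming, rounds of adaptivity.

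*AMS classification:* 94A12, 41A46, 90C22.

## 1 Introduction

We consider the recovery of a matrix $X\in\mathbb R^{n\times n}$ from $m$ bits
$$y_i=\operatorname{sgn}(\langle A_i,X\rangle-\tau_i),\qquad i=1,\dots,m. \tag{1}$$
The thresholds $\tau_i$ may be absent, fixed beforehand, or chosen in view of earlier bits. We seek guarantees that hold uniformly over the genuinely or the effectively low-rank matrices,
$$\mathcal K_r:=\{X:\|X\|_F\le1,\ \operatorname{rank}X\le r\},\qquad \mathcal K_r^{\rm eff}:=\{X:\|X\|_F\le1,\ \|X\|_*\le\sqrt r\},$$
and we express them through the oversampling factor $\lambda:=m/(nr)$.

Foucart and Lynch [11] obtained nonadaptive errors of order $\lambda^{-1/4}$ at best, and an error $\exp(-c\lambda)$ on $\mathcal K_r$ with about $\lambda$ rounds of adaptive thresholds. The best nonadaptive bounds known to us are those of Chen and Yuan [10], who built on the work of Matsumoto and Mazumdar [16]. Up to logarithmic factors, they are $\lambda^{-1}$ for genuine low rank and $\lambda^{-1/3}$ for effective low rank. Chen, Mazumdar, and Yuan [7] showed that the second rate is sharp, again up to logarithms, for independent light-tailed measurements obeying a small-ball condition. Their result does not exclude better designs and does not cover adaptivity. For sparse vectors, Chen and Maleki [6] proved an instance-optimal bound with logarithmic losses. Fully sequential quantization of approximately low-rank matrices was studied in [15].

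Our results improve on these as follows.

- The error in [11, Theorems 2, 4, and 6] becomes a constant times
$$\frac{nr}{m}+\frac{\|X-X_{[r]}\|_*}{\sqrt r}+\beta+\sqrt{\|\mathbf e\|_1}.$$
Here $X_{[r]}$ is a best rank-$r$ approximant, $\beta$ is a fraction of adversarial sign flips, and $\mathbf e$ is the prequantization error. This closes the logarithmic gap left in [10], using measurement matrices of rank one.
- With $T$ rounds, the error on $\mathcal K_r^{\rm eff}$ drops to $C\lambda^{-(1-3^{-T})/2}$. On $\mathcal K_r$ it drops to $(CT/\lambda)^T$, which contains the exponential decay of [11, Theorem 8].
- These rates are optimal among *all* processes, even those that choose the matrices $A_i$ adaptively. The lower bound on $\mathcal K_r^{\rm eff}$ is the main novelty, and it appears to be new already for $T=1$.

Several ideas come from earlier work. Our measurements amount to quantizing a phase, and we linearize them as in phase-only compressive sensing [3, 13, 8, 9], where stable recovery is known for dense complex Gaussian measurements. Isometry properties of $\ell_1$-type for rank-one measurements appear in [4]. We take the augmentation trick from [11], the recentering of thresholds from [2], and the counting of cells from [14]. Annihilating the measurements of small margin is the idea behind [7]. Densities with small directional variation or Fisher information have recently been used in discrepancy theory [12, 1], and Lemma 8 is of that kind.

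Section 2 establishes the only probabilistic fact needed for the upper bounds. Sections 3 and 4 treat nonadaptive recovery without and with thresholds. Section 5 states the minimax theorem and proves its upper bounds, and Section 6 proves its lower bounds.

Throughout, $n\ge2$, $\operatorname{sgn}(0)=1$, and $c,C,C'$ denote positive absolute constants that may change from line to line. We write $P_{\mathcal E}$ for the orthogonal projector onto a subspace $\mathcal E$, and $\rho_r(X):=\|X-X_{[r]}\|_*/\sqrt r$. In Sections 2–4, rank parameters may exceed $n$.

## 2 A Planar Restricted Isometry Property

For $x,h\in\mathbb R^2$, let $\varsigma(x,h)$ be the smallest singular value of the matrix $[x\ h]$. This function is $1$-Lipschitz in each argument and satisfies
$$\varsigma(x,h)\le\min\{|x|,|h|\},\qquad \varsigma(x,h)\le|\langle v,x\rangle|+|\langle v,h\rangle|\quad\text{whenever }|v|=1. \tag{2}$$
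Given $K\ge1$ and $c_0,\kappa\in(0,1)$, put $c_1:=c_0^2/(32K)$. We say that linear maps $z_1,\dots,z_N:\mathbb R^{n\times n}\to\mathbb R^2$ satisfy PRIP$(s)$ if, for all $Y,Z$ of rank at most $s$,
$$\frac1N\sum_{j}|z_j(Z)|\le K\|Z\|_F, \tag{3}$$
$$\frac1N\sum_{j\in S}|z_j(Z)|\le c_1\|Z\|_F\qquad\text{whenever }|S|\le\kappa N, \tag{4}$$
$$\frac1N\sum_j\varsigma(z_j(Y),z_j(Z))\ge c_0\qquad\text{whenever $Y,Z$ are orthonormal.} \tag{5}$$
For $t\le s$, sorting and splitting the singular values writes $Z-Z_{[t]}$ as a sum of matrices of rank at most $t$ whose Frobenius norms add up to at most $\|Z\|_*/\sqrt t$. Hence, for every matrix $Z$,
$$\|Z-Z_{[t]}\|_F\le\frac{\|Z\|_*}{\sqrt t},\qquad \frac1N\sum_j|z_j(Z-Z_{[t]})|\le K\frac{\|Z\|_*}{\sqrt t}. \tag{6}$$

Let $a,b,b'\in\mathbb R^n$ be independent standard Gaussian vectors. According to an independent fair coin, set
$$z(Z):=(a^\top Zb,\ a^\top Zb')\qquad\text{or}\qquad z(Z):=(b^\top Za,\ b'^\top Za). \tag{7}$$

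**Theorem 1.** There are absolute constants $K,c_0,\kappa,c,C$ such that $N\ge Cns$ independent copies of (7) satisfy PRIP$(s)$ with failure probability at most $\exp(-cN)$.

*Proof.* By [5, Lemma 3.1], the unit-norm matrices of rank at most $s$ contain an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)s}$. A difference of two such matrices splits into two orthogonal pieces of rank at most $s$. Consequently, a seminorm bounded by $t$ on a $1/4$-net is bounded by $2t$ on the whole set.

If $\|Z\|_F=1$ and $|t|<1$, then
$$\mathbb E\exp(t\,a^\top Zb)=\prod_i(1-t^2\sigma_i(Z)^2)^{-1/2}\le(1-t^2)^{-1/2}.$$
So $\mathbb E\exp(|z(Z)|/K_0)\le2$ for an absolute $K_0\ge1$, and for every fixed set $S$,
$$\mathbb P\Big(\frac1N\sum_{j\in S}|z_j(Z)|>t\Big)\le2^{|S|}\exp(-tN/K_0). \tag{8}$$
Taking $|S|=N$, $t=2K_0$, and a union bound over the net gives (3) with $K=4K_0$.

Next, fix orthonormal $Y,Z$ and let $D:=\det[z(Y)\ z(Z)]$. Under the first alternative in (7),
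$$\mathbb ED^2=2\,\mathbb E\big[\|Y^\top a\|_2^2\|Z^\top a\|_2^2-(a^\top YZ^\top a)^2\big]\ge2+4\|Y^\top Z\|_F^2-4\|YZ^\top\|_F^2 .$$
The second alternative exchanges the last two norms, so $\mathbb ED^2\ge2$ overall. With $\varsigma:=\varsigma(z(Y),z(Z))$ and $W:=|z(Y)|+|z(Z)|$, we have $|D|\le\varsigma W$ and $\varsigma\le W$. Therefore
$$2\le\mathbb E[\varsigma^{1/2}W^{7/2}]\le(\mathbb E\varsigma)^{1/2}(\mathbb EW^7)^{1/2},$$
and $\mathbb E\varsigma\ge4c_0$ for an absolute $c_0\in(0,1)$. By Bernstein's inequality, the average in (5) is at least $2c_0$ with failure probability at most $\exp(-cN)$.

The admissible pairs $(Y,Z)$ contain a subset of size at most $(9/\varepsilon)^{2(2n+1)s}$ that approximates both components within $2\varepsilon$. By (3), passing to the approximating pair changes the average by at most $4\sqrt2K\varepsilon$. A union bound with $\varepsilon=c_0/(16K)$ gives (5).

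Finally, take $t=c_1/2$ in (8) and choose $\kappa$ so small that
$$\sum_{|S|\le\kappa N}2^{|S|}\le(2e/\kappa)^{\kappa N}\le\exp\big(tN/(2K_0)\big).$$
A union bound over $S$ and over the net gives (4). $\square$

## 3 Estimating the Direction

### 3.1 Fans of measurements

Let $d(\theta):=(\cos\theta,\sin\theta)$ and $d_l:=d(\pi l/L)$ for $l=1,\dots,L$. To each $z_j$ we attach a fan of $L$ measurements,
$$(\mathcal AX)_{j,l}=\langle A_{j,l},X\rangle:=\frac1{NL}\langle d_l,z_j(X)\rangle .$$
Under (7), every $A_{j,l}$ has rank one. For $L\ge2$, (3) and (5) give $\|\mathcal AZ\|_1\asymp\|Z\|_F$ on low-rank matrices, so the normalization agrees with that of [11] up to constants.

Given bits $y_{j,l}$, let $u_j$ be the unit vector in the direction of $\sum_ly_{j,l}d_l$, or any unit vector if this sum vanishes. Let $u_j^\perp$ be a unit vector orthogonal to $u_j$, and define
$$(\mathcal BZ)_j:=\frac1N\langle u_j^\perp,z_j(Z)\rangle,\qquad \ell(Z):=\frac1N\sum_j\langle u_j,z_j(Z)\rangle .$$
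The decoder solves the semidefinite-representable program
$$X^{\rm sdp}\in\operatorname*{argmin}_Z\ \|\mathcal BZ\|_1+\mu\|Z\|_*\quad\text{subject to }\ell(Z)=1,\qquad\mu:=\frac{c_1}{6\sqrt r}. \tag{9}$$
It returns $\widehat X:=X^{\rm sdp}/\|X^{\rm sdp}\|_F$, or any unit-norm matrix if $\ell=0$. No bound on the corruptions needs to be known.

**Theorem 2.** Suppose that PRIP$(C_0r)$ holds, where $C_0:=2+\lceil(18K/c_1)^2\rceil$. If $\|X\|_F=1$ and $\mathbf y$ differs from $\operatorname{sgn}(\mathcal AX+\mathbf e)$ in at most a fraction $\beta$ of its entries, then
$$\|X-\widehat X\|_F\le C\Big(\frac1L+\rho_r(X)+\beta+\sqrt{\|\mathbf e\|_1}\Big). \tag{10}$$

**Remark.** Given a budget of $m$ measurements, take $N\asymp nr$ as in Theorem 1 and $L=\lfloor m/N\rfloor$. Then (10) holds with $nr/m$ in place of $1/L$, with failure probability at most $\exp(-cnr)$. If $m<N$, this version of the bound is trivial. For unit-norm matrices with $\|X\|_*\le\sqrt r$, the rank parameter $\lceil r\lambda^{2/3}\rceil$ gives a noiseless error $C\lambda^{-1/3}$.

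Unlike a Gaussian process, this process depends on $r$. However, independent Gaussian measurements cannot achieve the rate $nr/m$ for fixed $n$ and $r$: they cut a circle of rank-one matrices into arcs, the longest of which has length of order $(\log m)/m$.

The proof starts with a single fan.

**Lemma 3.** Let $x\in\mathbb R^2$, and let $\xi\in\mathbb R^L$ satisfy $\|\xi\|_1\le hL$. Suppose that $y_l=\operatorname{sgn}(\langle d_l,x\rangle+\xi_l)$ for all but $bL$ indices. Then the unit vector $u$ computed from $y\in\{\pm1\}^L$ as above satisfies
$$\big|x-|x|u\big|\le C\Big(|x|\big(1/L+b\big)+\sqrt{h|x|}\Big).$$

*Proof.* By homogeneity, assume that $|x|=1$. We have
$$x=\frac12\int_0^\pi\operatorname{sgn}(\langle d(\theta),x\rangle)\,d(\theta)\,\mathrm d\theta .$$
The variation of the integrand is bounded by an absolute constant, so the Riemann sum with nodes $\pi l/L$ is within $C/L$ of $x$. At most $\sqrt hL+1$ indices satisfy $|\langle d_l,x\rangle|\le\sqrt h$, and at most $\sqrt hL$ satisfy $|\xi_l|>\sqrt h$. Hence $y_l\ne\operatorname{sgn}\langle d_l,x\rangle$ for at most $(b+2\sqrt h)L+1$ indices. It follows that $w:=\frac\pi{2L}\sum_ly_ld_l$ obeys $|w-x|\le C(1/L+b+\sqrt h)$. Finally, $|u-x|\le2|w-x|$. $\square$

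*Proof of Theorem 2.* Let $\varepsilon$ be the sum in parentheses in (10). Since the error never exceeds $2$, we may assume that $\varepsilon$ is below a sufficiently small absolute constant.

Set $Y:=X_{[2r]}/\|X_{[2r]}\|_F$. Applying (6) to $X-X_{[r]}$ with $t=r$, and (3) to $X_{[2r]}-Y$, yields
$$\|X-Y\|_F\le2\varepsilon,\qquad\frac1N\sum_j|z_j(X-Y)|\le2K\varepsilon. \tag{11}$$
In particular, the $|z_j(X)|$ average to at most $2K$. Thus $S:=\{j:|z_j(X)|>2K/\kappa\}$ has size at most $\kappa N$.

Apply Lemma 3 to each fan, with $h_j=N\sum_l|e_{j,l}|$. The $h_j$ average to $\|\mathbf e\|_1$, and the flip fractions $b_j$ average to at most $\beta$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_{j\notin S}\big|z_j(X)-|z_j(X)|u_j\big|\le C\varepsilon .$$
By (11), the same holds with $Y$ in place of $X$. Also, $Y$ is orthogonal to some rank-one matrix, so (2) and (5) show that the $|z_j(Y)|$ average to at least $c_0$. Write $\mathcal B_S$ and $\mathcal B_{S^c}$ for the restrictions of $\mathcal B$ to the indicated coordinates. Using (4), we obtain
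$$\|\mathcal B_{S^c}Y\|_1\le C\varepsilon,\qquad\ell(Y)\ge c_0-2c_1-C\varepsilon\ge c_0/2. \tag{12}$$

Let $t:=(C_0-2)r$. We claim that
$$\Phi:=\|\mathcal B_{S^c}H\|_1+|\ell(H)|\ge2c_1\|H\|_F\qquad\text{whenever }\operatorname{rank}H\le t. \tag{13}$$
Indeed, write $H=aY+bZ$, where $Y,Z$ are orthonormal and $\operatorname{rank}Z\le C_0r$. By (2), (4), (5), and (12), we have $\|\mathcal B_{S^c}Z\|_1\ge c_0-c_1-C\varepsilon\ge c_0/2$. Hence
$$\frac{c_0}2|b|\le\Phi+C\varepsilon|a|,\qquad\frac{c_0}2|a|\le\Phi+K|b| .$$
These inequalities give $|a|+|b|\le(8K/c_0^2)\Phi+C'\varepsilon|a|$. Absorbing the last term proves (13).

Now take $H:=X^{\rm sdp}-Y'$, where $Y':=Y/\ell(Y)$, so that $\ell(H)=0$. Apply (13) and (4) to $H_{[t]}$, and (6) to the remainder. This gives
$$\|\mathcal B_{S^c}H\|_1-\|\mathcal B_SH\|_1\ge c_1\|H\|_F-\frac{3K}{\sqrt t}\|H\|_*\ge c_1\|H\|_F-\mu\|H\|_* .$$
Mirsky's inequality $\|Y'+H\|_*\ge\sum_i|\sigma_i(Y')-\sigma_i(H)|$ gives
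$$\|Y'+H\|_*-\|Y'\|_*\ge\|H\|_*-2\sqrt{2r}\|H\|_F.$$
Since $Y'$ is feasible for (9), optimality implies
$$\begin{aligned}0&\ge\|\mathcal B_{S^c}H\|_1-\|\mathcal B_SH\|_1-2\|\mathcal B_{S^c}Y'\|_1+\mu\big(\|H\|_*-2\sqrt{2r}\|H\|_F\big)\\&\ge\frac{c_1}2\|H\|_F-\frac{C\varepsilon}{\ell(Y)} .\end{aligned}$$
Thus $\|\ell(Y)X^{\rm sdp}-Y\|_F\le C\varepsilon$. Normalizing at most doubles this error, and (11) concludes the proof. $\square$

### 3.2 Optimality of the robustness

The term $nr/m$ is unavoidable by cell counting, see [10, Theorem 1]. The two corruption terms are unavoidable as well. In particular, the linear dependence on $\|\mathbf e\|_1$ conjectured in [11, Remark after Theorem 2] fails for adversarial errors.

**Proposition 4.** Let $\mathcal A$ be any linear map with $\|\mathcal AZ\|_1\le K\|Z\|_F$ for all $Z$ of rank one. If a fraction $\beta$ of flips and errors with $\|\mathbf e\|_1\le\eta$ are allowed, then every decoder errs by at least $\frac14\min\{1,\max\{\beta,\sqrt{\eta/K}\}\}$ on some unit-norm matrix of rank one.

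*Proof.* Let $X_\theta$ have $(1,1)$ entry $\cos\theta$, $(2,1)$ entry $\sin\theta$, and zeros elsewhere. Then $\langle A_i,X_\theta\rangle=a_i\cos(\theta-\theta_i)$ with $a_i\ge0$, and averaging over $\theta$ gives $\sum_ia_i\le\pi K/2$.

Let $0<\delta\le1$ and let $\theta$ be uniform. The $i$th measurement separates $X_\theta$ from $X_{\theta+\delta}$ with probability at most $\delta/\pi$, and its two values differ by at most $a_i\delta$. So for some $\theta$, at most a fraction $\delta/\pi$ of the signs differ. Likewise, for some $\theta$, an error of $\ell_1$-norm at most $K\delta^2/2$ turns one sign vector into the other. Since $\|X_\theta-X_{\theta+\delta}\|_F\ge\delta/2$, it remains to take $\delta=\min\{1,\beta\}$ or $\delta=\min\{1,\sqrt{\eta/K}\}$. $\square$

## 4 Estimating the Whole Matrix

Given a bound $\|X\|_F\le\gamma$, thresholds make the magnitude accessible at no loss in the rate.

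**Theorem 5.** For all $m,\gamma>0$ and every integer $r\ge1$, there are at most $m$ nonadaptive measurements (1), with $\operatorname{rank}A_i\le1$, and a semidefinite decoder with the following property. Whenever $\|X\|_F\le\gamma$ and at most a fraction $\beta$ of the bits differ from $\operatorname{sgn}(\langle A_i,X\rangle+e_i-\tau_i)$,
$$\|X-\widehat X\|_F\le C\Big(\gamma\frac{nr}m+\rho_r(X)+\gamma\beta+\sqrt{\gamma\|\mathbf e\|_1}\Big). \tag{14}$$

*Proof.* If $m<C'nr$, return $\widehat X=0$. Otherwise, take the matrices $\widetilde A_i$ of Section 3 in dimension $n+1$, with rank parameter $r+1$. Let $A_i$ be the upper-left $n\times n$ block of $\widetilde A_i$, and let $\tau_i:=-\gamma(\widetilde A_i)_{n+1,n+1}$. For $\widetilde X:=\operatorname{diag}(X,\gamma)$, we have
$$\langle A_i,X\rangle-\tau_i=\langle\widetilde A_i,\widetilde X\rangle,\qquad\Gamma:=\|\widetilde X\|_F\in[\gamma,\sqrt2\gamma],\qquad\rho_{r+1}(\widetilde X)\le\rho_r(X).$$
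Theorem 2 produces a matrix within
$$\delta:=C\big(nr/m+\rho_r(X)/\gamma+\beta+\sqrt{\|\mathbf e\|_1/\gamma}\big)$$
of $\widetilde X/\Gamma$. Let $W$ be its upper-left block, and let $w$ be the maximum of $1/2$ and its bottom-right entry. Then $\|W-X/\Gamma\|_F\le\delta$ and $|w-\gamma/\Gamma|\le\delta$. The output $\widehat X:=\gamma W/w$ satisfies
$$\|\widehat X-X\|_F=\frac\gamma w\Big\|\Big(W-\frac X\Gamma\Big)+\Big(\frac\gamma\Gamma-w\Big)\frac X\gamma\Big\|_F\le4\gamma\delta.\qquad\square$$

## 5 Decay of the Recovery Error with the Number of Rounds

A *$T$-round scheme* makes at most $m$ noiseless measurements (1), in $T$ batches. The size of a batch, its matrices, and its thresholds may depend arbitrarily on the bits of earlier batches. The output is an arbitrary function of all the bits. Let
$$E_T(\mathcal K,m):=\inf_{T\text{-round schemes}}\ \sup_{X\in\mathcal K}\|X-\widehat X\|_F .$$
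A lower bound on $E_T$ applies to every realization of a random scheme. It concerns uniform recovery, as in [11], rather than the recovery of one fixed matrix with high probability.

**Theorem 6.** Let $1\le r\le n$, $m\ge nr$, and $T\ge1$ be integers.

(a) If $m\le n^2$, then, with absolute constants,
$$c\,\lambda^{-(1-3^{-T})/2}\le E_T(\mathcal K_r^{\rm eff},m)\le C\,\lambda^{-(1-3^{-T})/2}.$$

(b) If $m>n^2$ and $n\ge8$, then $E_T(\mathcal K_r^{\rm eff},m)\asymp\delta_T$ with constants depending only on $T$, where
$$\delta_0:=1,\qquad\delta_t:=\min\big\{(\delta_{t-1}/\lambda)^{1/3},\ \delta_{t-1}n^2/m\big\}.$$

(c) If $T\le\lambda$, then
$$\Big(\frac T{e\lambda}\Big)^T\le E_T(\mathcal K_r,m)\le\Big(\frac{CT}\lambda\Big)^T.$$

The upper bounds use matrices of rank at most one that are fixed in advance. Only the thresholds are adaptive.

*Proof of the upper bounds.* Let $\mathcal K$ be the class under consideration. We construct $X^{(t)}\in\mathcal K$ with $\|X-X^{(t)}\|_F\le\gamma_t$, where the $\gamma_t$ do not depend on $X$, starting from $X^{(0)}=0$ and $\gamma_0=1$.

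In round $t$, adding $\langle A_i,X^{(t-1)}\rangle$ to the thresholds lets us apply Theorem 5 to $X-X^{(t-1)}$, with a budget $m_t$ and a rank parameter $R$. We add the estimate to $X^{(t-1)}$ and let $X^{(t)}$ be a nearest point of $\mathcal K$, computed from a singular value decomposition. This last step at most doubles the error, so
$$\|X-X^{(t)}\|_F\le C\Big(\gamma_{t-1}\frac{nR}{m_t}+\rho_R(X-X^{(t-1)})\Big). \tag{15}$$
For (c), take $R=2r$ and $m_t=m/T$. This allows $\gamma_t=(CT/\lambda)\gamma_{t-1}$.

On $\mathcal K_r^{\rm eff}$, the last term of (15) is at most $2\sqrt{r/R}$. Put $\omega_t:=(\gamma_{t-1}nr/m_t)^{1/3}$. If $\omega_t\le1$, choose $R=\lceil r/\omega_t^2\rceil$. Otherwise, skip the round and use the trivial error bound $2$. In both cases we may take $\gamma_t=C_1\omega_t$, with an absolute $C_1\ge2$. For (a), the budgets $m_t=2^{t-T-1}m$ give
$$\gamma_T=\prod_{j=1}^T\Big(\frac{C_1^32^j}\lambda\Big)^{3^{-j}}\le C_1^{3/2}\,2^{3/4}\,\lambda^{-(1-3^{-T})/2}.$$
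For (b), take $m_t=m/T$ and, in each round, the better of the above choice and $R=n$. $\square$

**Remark.** By (a), the error $O(\lambda^{-1/2})$ of fully adaptive schemes is reached exactly when $T\ge\log_3\log\lambda-O(1)$. In (c), taking $T$ to be a small multiple of $\lambda$ gives the decay $\exp(-c\lambda)$.

**Remark.** The exponent $1/3$ is also optimal for estimating the direction without thresholds. Indeed, if $r\ge4$ and $X\in\mathcal K_r^{\rm eff}$, then $\widetilde X=\operatorname{diag}(X,2)$ satisfies $\|\widetilde X\|_*\le\sqrt r\|\widetilde X\|_F$. The proof of Theorem 5 turns a direction error $\delta$ on such matrices into an error $8\delta$ on $\mathcal K_r^{\rm eff}$.

## 6 Lower Bounds for Arbitrary Measurement Processes

The lower bounds on $\mathcal K_r^{\rm eff}$ come from a matrix built in layers. Layer $t$ has size about $\varepsilon_t$ and effective rank about $R_t$. It preserves the answers of the first $t$ rounds, while moving the matrix away from most hyperplanes of round $t+1$.

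**Proposition 7.** Let $\varepsilon_0,\dots,\varepsilon_T>0$ satisfy $\varepsilon_0\le1/2$ and $\varepsilon_t\le\varepsilon_{t-1}/2$. Let $R_0,\dots,R_T\in[8,n]$ be integers, and put $k_t:=48m\sum_{s=1}^t\varepsilon_s/\varepsilon_{s-1}$. If
$$\sum_{t=0}^T\varepsilon_t\sqrt{R_t}\le\frac{\sqrt r}2\qquad\text{and}\qquad\sum_{t=0}^T\frac{k_t}{R_t}\le\frac n4, \tag{16}$$
then $E_T(\mathcal K_r^{\rm eff},m)\ge\varepsilon_T/30$.

Two lemmas are needed. The first places a well-spread distribution inside any symmetric intersection of slabs. It replaces the union bound over slabs that would otherwise cost a logarithm.

**Lemma 8.** Let $v_1,\dots,v_q$ span a Euclidean space, and let $\varphi(t):=\cos^2(\pi t/2)\mathbf 1_{|t|<1}$. Let $\xi$ have density $f(x)$ proportional to $\prod_i\varphi(\langle v_i,x\rangle)$. If $\langle b,h\rangle\ne0$, then $\langle b,\xi\rangle$ has a density bounded by
$$\frac\pi{2|\langle b,h\rangle|}\Big(\sum_i\langle v_i,h\rangle^2\Big)^{1/2}.$$

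*Proof.* Discard the $v_i$ that vanish. The function $f$ has compact support and a Lipschitz gradient, so $\int\partial_h^2f=0$. Where $f>0$, we have $(\partial_hf)^2/f=\partial_h^2f-f\,\partial_h^2\log f$. Since $-(\log\varphi)''=\pi^2/(2\varphi)$ on $(-1,1)$, it follows that
$$J:=\int_{f>0}\frac{(\partial_hf)^2}f=\frac{\pi^2}2\sum_i\langle v_i,h\rangle^2\ \mathbb E\frac1{\varphi(\langle v_i,\xi\rangle)} .$$

On $(-1,1)$, the density of $\langle v_i,\xi\rangle$ is $\varphi g$, where $g$ is proportional to a marginal of the product of the other factors. By Prékopa's theorem, marginals of log-concave functions are log-concave. So $g$ is even and log-concave, hence nonincreasing in $|t|$, just like $\varphi$. Chebyshev's integral inequality gives
$$1=\int_{-1}^1\varphi g\ge\frac12\int_{-1}^1\varphi\int_{-1}^1g=\frac12\,\mathbb E\frac1{\varphi(\langle v_i,\xi\rangle)} .$$
Thus $J\le\pi^2\sum_i\langle v_i,h\rangle^2$.

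Let $p$ be the compactly supported density of $\langle b,\xi\rangle$. Then $\langle b,h\rangle p'$ is the corresponding marginal of $\partial_hf$. Therefore
$$2\max p\le\int|p'|\le\frac{\int|\partial_hf|}{|\langle b,h\rangle|}\le\frac{\sqrt J}{|\langle b,h\rangle|}.\qquad\square$$

For a subspace $U\subseteq\mathbb R^n$, let $\mathcal M_U$ be the space of $n\times n$ matrices whose columns lie in $U$. A *box of type $(d,k,\sigma)$* is a set
$$\mathcal P=\{Z\in\mathcal E:\ |\langle M_i,Z\rangle|<1\text{ for all }i\},$$
where $\mathcal E$ is a subspace of some $\mathcal M_U$ with $\dim U\ge d$, the $M_i\in\mathcal E$ are finitely many, and
$$\dim\mathcal M_U-\dim\mathcal E+\sigma^2\sum_i\|M_i\|_F^2\le k. \tag{17}$$
A box is convex and symmetric, and it spans $\mathcal E$. The second lemma finds in any box a random matrix of small nuclear norm that is spread out in every direction of a large subspace.

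**Lemma 9.** Let $\mathcal P$ be a box of type $(d,k,\sigma)$, and let $R\in[8,n]$ be an integer with $k\le nR$. There are a box $\mathcal P'\subseteq\mathcal P$ of type $(d-k/R,k,\sigma)$, with span $\mathcal E'$, and a random matrix $Z\in\mathcal P$ such that:

(i) $\|Z\|_F\le\sigma n$ and $\|Z\|_*\le2\sigma n\sqrt R$;

(ii) whenever $P_{\mathcal E'}B\ne0$, the variable $\langle B,Z\rangle$ has a density bounded by $6/(\sigma\|P_{\mathcal E'}B\|_F)$.

*Proof.* By scaling, assume that $\sigma=1$. Consider the operator $Q:=\sum_i\langle M_i,\cdot\rangle M_i$ on $\mathcal E$, whose trace is $\sum_i\|M_i\|_F^2$. Replace $\mathcal E$ by the span of the eigenvectors of $Q$ with eigenvalue at most $1$, and project the $M_i$ onto it. This shrinks $\mathcal P$ and does not increase the left side of (17). So we may assume that $Q\preceq I$.

Append an orthonormal basis of $\mathcal M_U\cap\mathcal E^\perp$ to the list $(M_i)$, and call the new list $(W_i)$. Then
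$$\sum_i\langle W_i,Y\rangle^2\le\|Y\|_F^2\quad\text{for all }Y,\qquad\sum_i\|W_i\|_F^2\le k. \tag{18}$$
The $n\times n$ matrix $\Sigma:=\sum_iW_iW_i^\top$ has range in $U$ and trace at most $k$. Let $U'$ be spanned by its eigenvectors in $U$ with eigenvalue at most $R$, so that $\dim U'\ge d-k/R$. Put
$$\mathcal E':=\mathcal E\cap\mathcal M_{U'},\qquad\mathcal P':=\mathcal P\cap\mathcal E'.$$
The codimension of $\mathcal E'$ in $\mathcal M_{U'}$ is at most that of $\mathcal E$ in $\mathcal M_U$, and projecting the $M_i$ onto $\mathcal E'$ does not increase their norms. Hence $\mathcal P'$ has the required type.

Let $H\in\mathbb R^{n\times R}$ be uniformly distributed among the matrices with orthonormal columns. Given $H$, draw $G\in\mathbb R^{n\times R}$, with columns in $U$, from the density of Lemma 8 associated with the slabs
$$\sqrt{R/n}\,|G_{ab}|<1\quad\text{for all }a,b,\qquad|\langle W_i,GH^\top\rangle|<1\quad\text{for all }i.$$
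Set $Y:=GH^\top$ and $Z:=P_{\mathcal E}Y$. Then $Z\in\mathcal P$, because $\langle M_i,Z\rangle=\langle M_i,Y\rangle$. Moreover, $\operatorname{rank}Y\le R$ and $\|Z\|_F\le\|Y\|_F\le n$, while the appended slabs give $\|Y-Z\|_F^2\le k$. Thus
$$\|Z\|_*\le n\sqrt R+\sqrt{nk}\le2n\sqrt R,$$
which proves (i).

For (ii), let $B':=P_{\mathcal M_{U'}}P_{\mathcal E}B$. Since $P_{\mathcal E'}B'=P_{\mathcal E'}B$, we have $\|B'\|_F\ge\|P_{\mathcal E'}B\|_F$. It therefore suffices to bound the density by $6$ when $\|B'\|_F=1$.

Apply Lemma 8 in the direction $h=B'H$. At $h$, the functional $G\mapsto\langle B,P_{\mathcal E}(GH^\top)\rangle$ takes the value
$$\langle P_{\mathcal E}B,B'HH^\top\rangle=\|B'H\|_F^2.$$
Averaging over $H$, the density of $\langle B,Z\rangle$ is at most
$$\frac\pi2\,\mathbb E\frac{\sqrt V}{\|B'H\|_F^2},\qquad V:=\alpha\|B'H\|_F^2+\sum_i\langle W_i,B'HH^\top\rangle^2,\qquad\alpha:=\frac Rn. \tag{19}$$

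The matrix $HH^\top-\alpha I$ is centered, symmetric, and traceless, with squared Frobenius norm $R(n-R)/n$. Its law is invariant under orthogonal conjugation, which acts irreducibly on the traceless symmetric matrices. Its covariance is therefore scalar on that space, whose dimension is $(n-1)(n+2)/2$. Hence, for every matrix $F$,
$$\operatorname{Var}\langle F,HH^\top\rangle\le\frac{2R(n-R)}{n(n-1)(n+2)}\|F\|_F^2\le\frac{2R}{n^2}\|F\|_F^2 .$$
We use this with $F=B'^\top W_i$. Because the columns of $B'$ lie in $U'$,
$$\sum_i\|B'^\top W_i\|_F^2=\operatorname{tr}(B'^\top\Sigma B')\le R.$$
Together with (18), this gives
$$\mathbb EV\le\alpha^2+\alpha^2\sum_i\langle W_i,B'\rangle^2+\frac{2R}{n^2}R\le4\alpha^2 .$$

By the singular value decomposition of $B'$, the variable $\|B'H\|_F^2$ is a convex combination of $\mathrm{Beta}(R/2,(n-R)/2)$ variables, or equals $1$ if $R=n$. By Jensen's inequality and $R\ge8$,
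$$\mathbb E\|B'H\|_F^{-4}\le\frac{(n-2)(n-4)}{(R-2)(R-4)}\le\frac3{\alpha^2}.$$
The Cauchy–Schwarz inequality now bounds the density in (19) by $\pi\sqrt3<6$. $\square$

With these lemmas, we can answer the queries of any scheme one round at a time.

*Proof of Proposition 7.* Fix a scheme. Put $\sigma_t:=\varepsilon_t/n$ and $d_t:=n-\sum_{s<t}k_s/R_s$, and note that $k_t\le nR_t/4$ by (16). For $t=0,\dots,T$, we construct a matrix $X_t$ and a box $\mathcal P_t$ of type $(d_t,k_t,\sigma_t)$ such that all matrices in $X_t+\mathcal P_t$ produce the same bits in the first $t$ rounds, and
$$\|X_t\|_F\le\sum_{s<t}\varepsilon_s,\qquad\|X_t\|_*\le2\sum_{s<t}\varepsilon_s\sqrt{R_s}. \tag{20}$$
We start with $X_0=0$ and $\mathcal P_0=\mathbb R^{n\times n}$.

Let $t<T$. The common bits determine the at most $m$ queries $(A_j,\tau_j)$ of round $t+1$. Apply Lemma 9 to $\mathcal P_t$ and $R_t$, and set
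$$X_{t+1}:=X_t+Z/2,\qquad A_j':=P_{\mathcal E'}A_j,\qquad w_j:=\langle A_j,X_{t+1}\rangle-\tau_j .$$
Queries with $A_j'=0$ are constant on $X_{t+1}+\mathcal E'$, and we disregard them. For the others, $w_j$ has a density bounded by $12/(\sigma_t\|A_j'\|_F)$. Since $\int_{\mathbb R}\min\{1,a^2/w^2\}\,\mathrm dw=4a$ for $a>0$,
$$\mathbb E\sum_j\min\Big\{1,\frac{\sigma_{t+1}^2\|A_j'\|_F^2}{w_j^2}\Big\}\le48m\frac{\sigma_{t+1}}{\sigma_t}=k_{t+1}-k_t. \tag{21}$$
Fix a realization of $Z$ for which all these $w_j$ are nonzero and the sum is at most $k_{t+1}-k_t$. Call $j$ *close* if $|w_j|\le\sigma_{t+1}\|A_j'\|_F$, and define
$$\mathcal P_{t+1}:=\Big\{Y\in\tfrac12\mathcal P':\ \langle A_j',Y\rangle=0\text{ for close }j,\quad|\langle A_j',Y\rangle|<|w_j|\text{ for the other }j\Big\}.$$

Because $\sigma_{t+1}\le\sigma_t/2$, the set $\frac12\mathcal P'$ is a box of type $(d_{t+1},k_t,\sigma_{t+1})$. Each new constraint adds at most its term in (21) to the left side of (17). Hence $\mathcal P_{t+1}$ has type $(d_{t+1},k_{t+1},\sigma_{t+1})$.

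The answers of round $t+1$ are constant on $X_{t+1}+\mathcal P_{t+1}$. So are the earlier answers, since this set lies in $X_t+\frac12\mathcal P_t+\frac12\mathcal P_t=X_t+\mathcal P_t$. Lemma 9(i) preserves (20), which completes the construction.

Now apply Lemma 9 once more, to $\mathcal P_T$ and $R_T$. By (16) and (17),
$$\dim\mathcal E'\ge\tfrac34n^2-k_T\ge\tfrac12n^2.$$
A random variable with density at most $D$ has second moment at least $1/(12D^2)$. Summing over an orthonormal basis of $\mathcal E'$ gives
$$\mathbb E\|Z\|_F^2\ge\frac{\sigma_T^2}{432}\cdot\frac{n^2}2\ge\Big(\frac{\varepsilon_T}{30}\Big)^2 .$$
Choose a realization with $\|Z\|_F\ge\varepsilon_T/30$. By (16), (20), and $\sum_t\varepsilon_t\le1$, both $X_T+Z$ and $X_T-Z$ belong to $\mathcal K_r^{\rm eff}$. They produce the same bits in all rounds, so the scheme errs by at least $\|Z\|_F$ on one of them. $\square$

It remains to choose the parameters.

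*Proof of the lower bounds in Theorem 6.* (a) Put $g_t:=\lambda^{3^{-t}}$. Then $g_{t-1}=g_t^3$, and the claimed rate is $\sqrt{g_T/\lambda}$.

Suppose first that $g_T\ge3072$, so that $3072\cdot2^{T-t}\le g_t\le\lambda$ for $0\le t\le T$. Choose
$$\varepsilon_t:=\frac{4^{t-T}}{224}\sqrt{\frac{g_t}\lambda},\qquad R_t:=\Big\lceil3072\cdot2^{T-t}\,\frac{r\lambda}{g_t}\Big\rceil .$$
Since $r\lambda=m/n\le n$, we have $8\le R_t\le n$. Also $\varepsilon_t/\varepsilon_{t-1}=4/g_t\le1/2$, whence $k_t\le384m/g_t$. It follows that
$$\frac{k_t}{R_t}\le2^{t-T}\frac n8,\qquad\varepsilon_t\sqrt{R_t}\le\frac{\sqrt{3073}}{224}\,2^{t-T}\sqrt r\le2^{t-T}\frac{\sqrt r}4 .$$
Thus (16) holds, and Proposition 7 gives $E_T(\mathcal K_r^{\rm eff},m)\ge\sqrt{g_T/\lambda}\,/6720$.

Suppose next that $g_T<3072$, and let $R:=\lceil m/n\rceil\in[r,n]$. The matrices supported on the first $R$ columns form a space of dimension $nR\ge m$. In this space, $\mathcal K_r^{\rm eff}$ contains the Euclidean ball of radius $\sqrt{r/R}\ge(2\lambda)^{-1/2}$. A scheme has at most $2^m$ outputs. Comparing volumes shows that its error is at least $\frac12(2\lambda)^{-1/2}\ge c\sqrt{g_T/\lambda}$.

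(b) Let $a:=1/(200T^2)$, $\varepsilon_t:=a^{t+1}\delta_t$, and $R_t:=\min\{n,\lceil8r/\delta_t^2\rceil\}$. The $\delta_t$ decrease, so the $R_t\in[8,n]$ are nondecreasing. By the definition of $\delta_t$,
$$m\,\delta_t/\delta_{t-1}\le\min\{n^2,\ nr/\delta_t^2\}\le nR_t.$$
Hence $k_0=0$ and $k_t\le48aTnR_t\le nR_t/(4T)$. Moreover, $\varepsilon_t\sqrt{R_t}\le3a^{t+1}\sqrt r$. So (16) holds, and the error is at least $a^{T+1}\delta_T/30$.

(c) The class $\mathcal K_r$ contains the unit ball of a space of dimension $D:=nr$. On this space, a batch of $q$ affine queries has at most
$$\sum_{i\le D}\binom qi\le x^{-D}(1+x)^q$$
possible answers, for any $x\in(0,1]$. By induction on $T$, a scheme has at most $x^{-DT}(1+x)^m$ outputs on this ball, even when its batch sizes are adaptive. For $x=T/\lambda$, this number is at most $(e\lambda/T)^{DT}$. Comparing volumes gives an error of at least $(T/(e\lambda))^T$. $\square$
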